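# Recharging Bandits with Multiple Plays: Beyond the $1/\sqrt{k}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recharging bandits in which up to $k$ of $n$ arms are pulled per round, and the mean reward of an arm is an arbitrary non-decreasing function of the time since its last pull. The best known algorithms collect a $1-\Theta(k^{-1/2})$ fraction of the standard linear programming (LP) bound. For purely periodic policies this rate is optimal up to a logarithmic factor, and it has been open whether general policies can do better. We show that they can. First, we give a polynomial-time planning algorithm, based on vector balancing, that collects a $1-O(k^{-4/5})$ fraction. Next, we give a learning algorithm with $\tilde O(n\sqrt T)$ regret against this higher benchmark. Finally, we construct instances on which every policy loses an $\tilde\Omega(k^{-9/10})$ fraction, so a loss of order $1/k$ is impossible. The exact exponent, which lies between $4/5$ and $9/10$, remains open.

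## 1 Introduction

In the stochastic Multi-Armed Bandit (MAB) problem, a learner repeatedly chooses among arms with unknown reward distributions. Pulling an arm does not change its distribution, so the learner only has to find the best arm and stay with it. Algorithms based on upper confidence bounds (UCB) do this with small regret [1].

Many applications do not fit this model, because an action loses value when it is repeated. This paper considers *recharging bandits*, also called bandits with recovering rewards [10, 13, 15]. Here the reward of an arm drops after a pull and recovers while the arm rests.

For example, consider a store that promotes $k$ products every day. One product may need a week between promotions, and another a month. With an overall budget of $kT$ promotions for $T$ days, the store could put each product on its own cycle, and a small LP would find the best cycles. The daily limit makes the problem harder, since different cycles collide. The store must then skip promotions or postpone them, and both choices lose reward.

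How much of the LP value must be lost? Simchi-Levi, Zheng and Zhu [15] lose an $O(k^{-1/2})$ fraction using purely periodic policies. They also prove that this class cannot do better, up to a logarithmic factor. Papadigenopoulos, Caramanis and Shakkottai [13] use a different, randomized method and obtain the same rate with a better constant. These results leave open whether $k^{-1/2}$ is a limit of the problem or only of these methods.

We show that it is a limit of the methods. The challenge is that a small set of arms may carry most of the value, so filling nearly all the slots is not enough. Every arm must keep nearly all of its own frequency. We achieve this by postponing each arm slightly and coordinating the postponements so that the number of pulls per round stays nearly constant.

### 1.1 Contribution

Let $V$ be the LP value per round, so that no policy earns more than $TV$ in $T$ rounds. Let $\gamma_k=\max\{0,\,1-127k^{-4/5}\}$.

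1. We propose **Balance-LP**, a polynomial-time algorithm for known rewards. It earns at least $\gamma_kTV-3n$ in expectation (Theorem 3(a)).
2. We propose **Balance-UCB** for unknown rewards. It earns at least $\gamma_kTV-O(n\sqrt T\log(nT))$ in expectation (Theorem 3(b)). Neither guarantee depends on the recovery times.
3. We prove that on some instances every policy loses an $\Omega(k^{-9/10}(\log k)^{-2/5})$ fraction of $TV$, whatever its running time (Theorem 8).

The improvement is in the rate as $k$ grows. We have not optimized constants, and the guarantee of [13] remains better for small and moderate $k$.

## 2 Related Work

Kleinberg and Immorlica [10] introduced recharging bandits and gave an approximation scheme for $k=1$ and concave rewards. Basu et al. [4] introduced blocking bandits, which correspond to step-function rewards, and gave a $(1-1/e)$-approximation. They showed that exact planning is at least as hard as dense pinwheel scheduling. That problem is now known to be NP-complete [11], even in the strong sense [12]. Other models of delay-dependent rewards appear in [7, 14].

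The closest works are [15] and [13], which consider our model. In [15], periods are rounded to a family that packs well. This gives the ratio $1-O(k^{-1/2})$ and $\tilde O(n\sqrt T)$ regret against it. In [13], each arm receives an independent random phase, which gives the ratio $1-k^k/(e^kk!)\approx1-1/\sqrt{2\pi k}$. Foussoul et al. [9] extend this ratio, up to a factor $1-\epsilon$, to last-switch-dependent rewards.

We take the LP and its rounding to periods from [13, 15], and the use of UCB in phases from [15]. Our lower-bound instance modifies the one in [15], which combines prime periods with stationary arms. The argument there covers only purely periodic policies.

Our main tool is the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [2]. We apply it through repeated halving, a standard device in multicolour discrepancy [8]. The lower bound uses the fourth moment method [5] and a discrete form of Bohman's kernel [6].

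## 3 Preliminaries

There are $n$ arms and $T\ge2$ rounds. In each round, an algorithm pulls at most $k\le n$ distinct arms. The *delay* of a pull is the number of rounds since the previous pull of the same arm. All arms are treated as having been pulled in round $0$.

Pulling arm $i$ at delay $\tau$ yields an independent sample from a distribution on $[0,1]$ that depends only on $(i,\tau)$. The algorithm observes the sample of every arm it pulls. The mean $\mu_i(\tau)$ is non-decreasing in $\tau$ and is constant for $\tau\ge D$, where $D$ is known. Since delays never exceed $T$, one may always take $D=T$.

We write $REW_{ALG}$ for the expected total reward of an algorithm $ALG$, and $OPT(T)$ for the largest value attainable when $\mu$ is known. We also write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

### 3.1 Known $\mu$: The LP Relaxation

Let $x_{i,d}\ge0$, for $1\le d\le D$, be the rate at which arm $i$ is pulled at delay $d$. Define

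$$
V=V(\mu)=\max\sum_{i,d}\mu_i(d)\,x_{i,d}\quad\text{s.t.}\quad\sum_{i,d}x_{i,d}\le k,\qquad\sum_d d\,x_{i,d}\le1\ \ \forall i. \tag{1}
$$

The first constraint replaces the per-round limit by an overall budget. The others treat each arm as a resource, of which a pull at delay $d$ consumes $d$ units of time. The next two lemmas are known [13, 15], and we include their short proofs.

**Lemma 1.** $OPT(T)\le TV$.

*Proof.* Given a schedule, let $Tx_{i,d}$ count the pulls of arm $i$ whose delay $\tau$ satisfies $\min\{\tau,D\}=d$. There are at most $kT$ pulls, and the delays of each arm sum to at most $T$. Hence $x$ is feasible, and its objective value is the schedule's mean reward per round. ∎

**Lemma 2.** For any coefficients $\mu_i(d)\in[0,1]$, one can sample periods $d_i\in\{1,\dots,D,\infty\}$ in polynomial time such that $\sum_i1/d_i\le k+1$ always, and $\mathbb E\sum_i\mu_i(d_i)/d_i=V(\mu)$. Terms with $d_i=\infty$ are zero.

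*Proof.* In the variables $y_{i,d}=d\,x_{i,d}$, the feasible region is a product of $n$ simplices cut by one half-space. Each vertex of this region lies on a vertex or an edge of the product. At an optimal vertex, therefore, $y_i$ is a vertex of its simplex for all arms but at most one.

Choose $d_i=d$ with probability $y_{i,d}$, and $d_i=\infty$ with the remaining probability. The expected value is $V(\mu)$. The deterministic arms contribute at most $k$ to $\sum_i1/d_i$, and the remaining arm contributes at most $1$. ∎

### 3.2 Gap and Regret

The worst-case gap of the relaxation is

$$
\Gamma(k)=\sup\ \limsup_{T\to\infty}\Big(1-\frac{OPT(T)}{TV}\Big),
$$

where the supremum is over all instances with $k$ plays and $V>0$. We measure regret by

$$
REG_{ALG}=\gamma_kTV-REW_{ALG}.
$$

By Lemma 1, a bound on this quantity also bounds the regret against $\gamma_k\,OPT(T)$.

## 4 Proposed Approaches

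Our guarantees are trivial when $\gamma_k=0$. In Sections 4 and 5 we therefore assume $\gamma_k>0$, which implies $k\ge32$.

### 4.1 Balance-LP

Balance-LP samples periods by Lemma 2, discards the arms with $d_i=\infty$, and runs the procedure Balance described below.

Let $s$ be the largest power of two with $s^5\le k$. Then $s\ge2$ and $k+1\le32s^5$. Define $G$ by $2^G=s^2$. We divide the periods, and the arms having them, into groups:

- group $0$ contains the periods $d\le s^2$;
- group $g$, for $1\le g<G$, contains the periods $8^{g-1}s^2<d\le8^gs^2$;
- group $G$ contains the periods $d>8^{G-1}s^2$.

Group $g$ has *offset range* $J_g=4^g$ and *block length* $L_g=4^gs^4$. Its block $b\ge0$ is the set of integers in $[bL_g,(b+1)L_g)$.

> **Algorithm 1: Balance**
>
> **Input:** $k$, a horizon $T$, and periods $d_i$ with $\sum_i1/d_i\le k+1$.
>
> 1. **Spread.** For each period $d$ in use, number its $n_d$ arms as $j=0,\dots,n_d-1$. Draw $\phi_d$ uniformly from $\{0,\dots,d-1\}$, independently for each $d$. The *base times* of arm $j$ are the integers congruent to $\phi_d+\lfloor jd/n_d\rfloor$ modulo $d$. A base time is *active* if it is at least $d$.
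> 2. **Choose offsets.** For each group $g$ and each block $b$ with $b(L_g+J_g)\le T$, give every arm $i$ of the group an offset $u_{i,b}\in\{0,\dots,J_g-1\}$ by the halving procedure below.
> 3. **Propose.** For each active base time $\sigma$ of arm $i$ in block $b$, propose a pull of $i$ in round $\sigma+bJ_g+u_{i,b}$.
> 4. **Trim.** In each round $t\le T$, pull all proposed arms if there are at most $k$. Otherwise, pull a uniformly random subset of $k$ of them.

**The halving procedure.** Fix a group $g$ and a block $b$. For an arm $i$ and an offset $u$, let $f_i(u)$ be the indicator vector of the rounds that Step 3 would propose for $i$ from this block if $u_{i,b}=u$. For a set $I$ of offsets, let $f_i(I)$ be the average of $f_i(u)$ over $u\in I$.

Each arm starts with the candidate set $I_i=\{0,\dots,J_g-1\}$. There is one *stage* for each size $w=J_g,J_g/2,\dots,2$. In this stage, split every $I_i$ into equal halves $I_i^+$ and $I_i^-$, and put

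$$
v_i=\tfrac12\big(f_i(I_i^+)-f_i(I_i^-)\big),\qquad\text{so that}\qquad f_i(I_i^\pm)=f_i(I_i)\pm v_i. \tag{2}
$$

Run the Gram–Schmidt walk (Proposition 4) on the vectors $v_i$ with fresh randomness. Multiply all its output signs by a single independent uniform sign, and call the result $z$. Replace $I_i$ by $I_i^{z_i}$.

After the last stage, $I_i=\{u_{i,b}\}$. Group $0$ has no stages, and its offsets are zero.

### 4.2 Balance-UCB

Let $\Lambda=\ln(2nT^3)$ and $B=\lceil\sqrt T\rceil$.

> **Algorithm 2: Balance-UCB**
>
> Divide the horizon into phases of $B$ rounds, the last possibly shorter. At the start of each phase:
>
> 1. Let $N_i(\tau)$ be the number of past pulls of arm $i$ at delay exactly $\tau$, and let $\hat\mu_i(\tau)$ be their average reward. Set $UCB_i(\tau)=\min\{1,\ \hat\mu_i(\tau)+\sqrt{\Lambda/(2N_i(\tau))}\}$, with value $1$ if $N_i(\tau)=0$.
> 2. Set $\bar\mu_i(d)=\min_{\tau\ge d}UCB_i(\tau)$.
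> 3. Sample periods by Lemma 2 with coefficients $\bar\mu$.
> 4. Run Balance with these periods for the length of the phase.

Step 2 is needed because Balance may pull an arm later than its period prescribes. By monotonicity, such a pull still gives an upper bound on the reward at the prescribed delay.

### 4.3 Differences from Earlier Algorithms

In [15], each arm keeps one exact period throughout. In [13], each arm keeps one independent phase throughout, so the number of proposals in a round can fluctuate by order $\sqrt k$. Balance adjusts the phases in every block and chooses the adjustments jointly.

The following informal calculation explains the parameters. Suppose each arm may be slowed by a fraction $\delta$, so that offset range $J$ requires blocks of length $J/\delta$. Consider the arms with periods of order $d$. Averaged over the offsets, their load has variance $O(d/J^2)$. Choosing actual offsets adds variance proportional to the number of pulls that *one* arm makes in a block, namely $J/(\delta d)$.

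We use no offsets up to $d=\delta^{-1/2}$, and equate the two terms for larger $d$. The total variance is then $O(\delta^{-1/2})$. The loss is of order $\delta+\delta^{-1/4}/k$, which is smallest at $\delta\approx k^{-4/5}$.

## 5 Analysis of Balance-LP and Balance-UCB

**Theorem 3.** Both algorithms run in time polynomial in $n$, $D$ and $T$. On every instance:

(a) $REW_{\text{Balance-LP}}\ge\gamma_kTV-3n$. In particular, $\Gamma(k)\le127k^{-4/5}$.

(b) $REG_{\text{Balance-UCB}}=O(n\sqrt T\log(nT))$.

*Proof (Overview).* In Section 5.1 we show that the expected excess load in a round is $O(s)$, even conditioned on a particular proposal falling in that round. Hence every arm keeps a $\gamma_k$ fraction of its frequency, which gives (a). In Section 5.2 we apply this guarantee to optimistic rewards and obtain (b).

We use the following result.

**Proposition 4** ([2, Theorem 1.3], with initial coloring $0$). There is a randomized polynomial-time algorithm that, given vectors $v_i$ with $\|v_i\|_2^2\le R$, outputs signs $z_i\in\{-1,1\}$ such that $Y=\sum_iz_iv_i$ satisfies $\mathbb E\,e^{\langle\theta,Y\rangle}\le e^{20R\|\theta\|_2^2}$ for all $\theta$.

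Expanding at $\theta=0$ gives $\mathbb E\,Y(t)^2\le40R$ for every coordinate $t$. This bound is unchanged when all signs are multiplied by a common sign.

Each call in Algorithm 1 involves at most $n$ vectors on $L_g+J_g\le2k^{8/5}$ coordinates. There are polynomially many calls, which gives the claimed running time.

### 5.1 Known Rewards

We first record two consequences of the choice of parameters.

First, every period $d$ in group $g$ satisfies $J_g\le d$. This is clear for $g=0$. For $g\ge1$, we have $d>8^{g-1}s^2\ge4^g$.

Second, for $g\ge1$, an arm of group $g$ has at most

$$
R_g=\frac{L_g}{8^{g-1}s^2}=8s^22^{-g}
$$

base times in a block. Here $R_g$ is an integer because $2^g$ divides $s^2$.

**Claim 5.** Every pull of arm $i$ made by Balance has delay at least $d_i$. Moreover, arm $i$ has at least $(1-s^{-4})T/d_i-3$ proposals in rounds $1,\dots,T$.

*Proof.* Since $0\le u_{i,b}<J_g$, the shift $bJ_g+u_{i,b}$ is non-negative and increases with $b$. Thus the first proposal is in round $d_i$ or later, and consecutive proposals are at least $d_i$ apart. Trimming can only increase delays.

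An active base time $\sigma$ has $b\le\sigma/L_g$, so it is proposed no later than round $(1+s^{-4})\sigma+d_i$. Hence all base times in $[d_i,\ (1-s^{-4})T-d_i]$ are proposed by round $T$. There are at least $(1-s^{-4})T/d_i-3$ of them. ∎

Let $N(t)$ be the number of proposals in round $t$.

**Lemma 6.** Fix an arm $i$, an integer $\sigma\ge d_i$ and an offset $u$. Let $b$ be the block containing $\sigma$, and suppose the resulting round $t$ in Step 3 is at most $T$. Let $\mathcal E$ be the event that $\sigma$ is a base time of $i$ and $u_{i,b}=u$. Then

$$
\mathbb E\big[(N(t)-k)_+\mid\mathcal E\big]\le111s.
$$

*Proof.* **Decomposing the load.** The proposals from block $b'$ of group $g$ lie in $[b'(L_g+J_g),(b'+1)(L_g+J_g))$. So only block $b_g=\lfloor t/(L_g+J_g)\rfloor$ of group $g$ contributes to round $t$.

Let $Y_{g,w}=\sum_jz_jv_j(t)$ be the signed sum at the stage of size $w$ in this block. For a period $d$ in group $g=g(d)$, let $C_d$ count the base times of the arms with period $d$ among the $J_g$ integers ending at $t-b_gJ_g$. Base times are counted with multiplicity, whether or not they are active.

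Before the first stage, the averaged load $\sum_jf_j(I_j)(t)$ of group $g$ is at most $\sum_{d:\,g(d)=g}C_d/J_g$. By (2), each stage adds $Y_{g,w}$ to it. Put $\rho_d=n_d/d$, so that $\sum_d\rho_d\le k+1$. Then

$$
N(t)-k\le1+\sum_d\Big(\frac{C_d}{J_{g(d)}}-\rho_d\Big)+\sum_{g=1}^G\sum_wY_{g,w}. \tag{3}
$$

**The effect of conditioning.** The event $\mathcal E$ prescribes $\phi_{d_i}$ and the sign $z_i$ at each stage of one block. List all stages in the order in which they are executed. Because of the common random sign, each prescribed sign has probability exactly $1/2$ given everything before its stage. Conditioning on it therefore does not change the distribution of anything earlier.

In particular, given $\mathcal E$, the variables $\phi_d$ with $d\ne d_i$ are still independent and uniform.

**The first sum.** The base times of the arms with period $d$ form the multiset $\{\phi_d+\lfloor jd/n_d\rfloor:j\in\mathbb Z\}$. Thus $C_d$ is the number of integers in a half-open interval of length $J_g\rho_d$, and it equals $\lfloor J_g\rho_d\rfloor$ or $\lceil J_g\rho_d\rceil$. The term $d=d_i$ in (3) is therefore at most $1$ in absolute value.

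For $d\ne d_i$, the variable $C_d$ has mean $J_g\rho_d$ and variance at most $\min\{1/4,\ J_g\rho_d\}$. A group $g<G$ contains at most $8^gs^2$ periods, and $J_G=s^4$. So the remaining terms are independent and centered, with total variance at most

$$
\sum_{g<G}\frac{8^gs^2}{4\cdot16^g}+\frac{k+1}{s^4}\le\frac{s^2}2+32s\le25s^2.
$$

Given $\mathcal E$, the first sum in (3) has expected absolute value at most $1+5s$.

**The second sum.** Consider an arm $j$ of group $g\ge1$. Since $J_g\le d_j$, distinct pairs of a base time and an offset give distinct rounds. At the stage of size $w$, the vector $v_j$ thus has at most $R_gw$ non-zero entries, each equal to $\pm1/w$. Hence $\|v_j\|_2^2\le R_g/w$. By Proposition 4, the second moment of $Y_{g,w}$ is at most $40R_g/w$, given any history before this stage.

This bound also holds given $\mathcal E$. Earlier requirements of $\mathcal E$ are part of the history, and later ones have no effect. If $\mathcal E$ prescribes $z_i$ at this very stage, note that the map $z\mapsto-z$ preserves both the distribution of $z$ and the value of $Y_{g,w}^2$. So $Y_{g,w}^2$ is independent of $z_i$ given the history. Therefore

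$$
\sum_{g,w}\mathbb E\big[|Y_{g,w}|\mid\mathcal E\big]\le\sqrt{320}\,s\sum_{g\ge1}2^{-g/2}\sum_{l\ge1}2^{-l/2}\le105s.
$$

Substituting both estimates in (3) gives the bound $2+110s\le111s$. ∎

**Lemma 7.** For every horizon $T\ge1$, Balance pulls each arm $i$ at least $\gamma_kT/d_i-3$ times in expectation.

*Proof.* Given all proposals, a proposal in round $t$ is trimmed with probability $(N(t)-k)_+/N(t)\le(N(t)-k)_+/k$. Apply Lemma 6 and sum over the pairs $(\sigma,u)$. The expected number of trimmed proposals of arm $i$ is at most $111s/k\le111k^{-4/5}$ times its expected number of proposals in rounds $1,\dots,T$.

Since $s>k^{1/5}/2$, we have $s^{-4}\le16k^{-4/5}$. By Claim 5, the expected number of pulls is at least

$$
(1-111k^{-4/5})\Big((1-16k^{-4/5})\frac T{d_i}-3\Big)\ge\gamma_k\frac T{d_i}-3.\qquad∎
$$

*Proof of Theorem 3(a).* By Claim 5 and monotonicity, each pull of arm $i$ has mean reward at least $\mu_i(d_i)$. Given the periods, Lemma 7 bounds the expected reward below by $\gamma_kT\sum_i\mu_i(d_i)/d_i-3n$. Now average over the periods using Lemma 2. ∎

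### 5.2 Unknown Rewards

For each pair $(i,\tau)$, regard its successive rewards as drawn in advance. Call an execution *clean* if, for all $i$ and all $\tau,N\le T$, the average of the first $N$ of these rewards is within $\sqrt{\Lambda/(2N)}$ of $\mu_i(\tau)$. By Hoeffding's inequality, an execution is clean with probability at least $1-2nT^2e^{-\Lambda}=1-1/T$.

*Proof of Theorem 3(b).* Assign each pull of arm $i$ the *credit* $\bar\mu_i(d_i)$ of its phase. We bound the total credit from below, and then bound its excess over the true reward.

In a clean execution, $UCB_i(\tau)\ge\mu_i(\tau)\ge\mu_i(d)$ for all $\tau\ge d$. Thus $\bar\mu\ge\mu$, and $\mathbb E\,V(\bar\mu)\ge(1-1/T)V$ in every phase. By Lemmas 2 and 7, a phase of length $B'$ has expected credit at least $\gamma_kB'V(\bar\mu)-3n$ given the past. There are at most $B$ phases and $V\le n$, so

$$
\mathbb E[\text{total credit}]\ge\gamma_kTV-n-3nB. \tag{4}
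$$

Now consider a clean execution and a pull of arm $i$ at actual delay $\tau$. Claim 5 gives $\tau\ge d_i$. This includes the first pull in a phase, since the arm has rested at least since the phase began. So the credit is at most $UCB_i(\tau)$. It exceeds $\mu_i(\tau)$ by at most $\min\{1,\sqrt{2\Lambda/N_i(\tau)}\}$, where $N_i(\tau)$ is the count at the start of the phase.

Let $M_{i,\tau}$ be the total number of pulls of arm $i$ at delay $\tau$. A phase contains at most $\lceil B/\tau\rceil$ of them, so the $j$-th has $N_i(\tau)\ge j-\lceil B/\tau\rceil$. If $M_{i,\tau}\ge1$, their total excess is at most

$$
\lceil B/\tau\rceil+2\sqrt{2\Lambda M_{i,\tau}}\le B/\tau+4\sqrt{\Lambda M_{i,\tau}}.
$$

Since $\sum_\tau\tau M_{i,\tau}\le T$, the Cauchy–Schwarz inequality gives $\sum_\tau\sqrt{M_{i,\tau}}\le\sqrt{T(1+\ln T)}$. The excess over all arms is therefore at most

$$
nB(1+\ln T)+4n\sqrt{\Lambda T(1+\ln T)}=O(n\sqrt T\log(nT)).
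$$

Executions that are not clean add at most $nT\cdot(1/T)=n$ in expectation. Combining these bounds with (4) completes the proof. ∎

## 6 A Lower Bound for All Policies

One might hope that a better schedule would waste only a constant number of the $k$ slots. We show that the loss can be polynomially larger.

**Theorem 8.** There is a constant $c>0$ such that, for every sufficiently large $k$, some instance with step-function rewards satisfies

$$
OPT(T)\le\Big(1-\frac{c}{k^{9/10}(\log k)^{2/5}}\Big)TV\qquad\text{for all }T.
$$

In particular, $\Gamma(k)=\Omega(k^{-9/10}(\log k)^{-2/5})$.

*Proof (Overview).* We give the valuable arms prime periods. A schedule that loses little on these arms must keep most of them exactly periodic over long windows. On such windows, the loads of any four primes are independent (Lemma 9). Their total must then fluctuate (Lemma 10), and its peaks displace other arms.

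### 6.1 Two Probabilistic Lemmas

**Lemma 9.** For every integer $M\ge2$, there is an integer-valued random variable $X$ with $\mathbb E|X|\le M/2$ that is uniform modulo every positive integer $d\le M$.

*Proof.* On $\mathbb R/\mathbb Z$, let $\psi(\theta)=\sqrt{2M}\cos(\pi M\theta)$ for $|\theta|\le1/(2M)$, and $\psi(\theta)=0$ elsewhere. This function is continuous and piecewise smooth, with $\int\psi^2=1$ and $\int(\psi')^2=\pi^2M^2$.

Set $\Pr[X=x]=|\hat\psi(x)|^2$. By Parseval's identity this is a probability distribution, and $\mathbb EX^2=M^2/4$. Moreover,

$$
\mathbb E\,e^{2\pi\mathrm i\theta X}=\int\psi(y+\theta)\psi(y)\,dy.
$$

The integral vanishes whenever $\theta$ is at distance at least $1/M$ from $\mathbb Z$. This covers $\theta=a/d$ for all $0<a<d\le M$, so $X$ is uniform modulo $d$. ∎

A schedule may place many arms in the same round, so we need an inequality that allows very large summands.

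**Lemma 10.** Let $Z_1,\dots,Z_q$ each take finitely many values in the non-negative integers, with means in $[1/3,1/2]$. Suppose any four or fewer of them are independent. Let $Z=\sum_jZ_j$ and $\rho=\mathbb EZ$. Then $\mathbb E(Z-\rho)_+\ge\sqrt q/800$.

*Proof.* For a real number $H\ge1$, define

$$
Y_j=\min\{Z_j,H\},\quad\beta_j=\mathbb EY_j,\quad W=\sum_jY_j-\rho,\quad b=\rho-\sum_j\beta_j\ge0,\quad\nu^2=\mathbb EW^2.
$$

Since $Y_j\in\{0\}\cup[1,\infty)$ and $\beta_j\le1/2$, we have $\mathbb EY_j^2\ge\beta_j\ge2\beta_j^2$. Hence $\operatorname{Var}Y_j\ge\mathbb EY_j^2/2\ge\beta_j/2$, and

$$
\nu^2=\sum_j\operatorname{Var}Y_j+b^2\ge\frac{\rho-b}2+b^2\ge\frac q6-\frac1{16}\ge\frac q{10}.
$$

As a function of $H$, the quantity $\nu$ is continuous and bounded, and $100\nu>1$ at $H=1$. We may therefore choose $H$ with $H=100\nu$.

By four-wise independence and $|Y_j-\beta_j|\le H$,

$$
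\mathbb E(W+b)^4\le3\nu^4+H^2\nu^2=10003\,\nu^4.
$$

Since $b\le\nu$, this gives $\|W\|_4\le11.001\nu$. Hölder's inequality then yields $\mathbb E|W|\ge\nu^3/\|W\|_4^2\ge\nu/122$.

It remains to remove the truncation. We always have $Z-\rho\ge W$, with equality unless some $Z_j>H$. Therefore

$$
|Z-\rho|\ge|W|-\sum_jW_-\,\mathbf 1\{Z_j>H\}.
$$

Let $W_j=W-(Y_j-\beta_j)$. On the event $Z_j>H$ we have $W\ge W_j$, and so $W_-\le|W_j|$. By three-wise independence, conditioning on this event leaves $\mathbb EW_j^2\le\nu^2$ unchanged. Thus $\mathbb E[W_-\mathbf 1\{Z_j>H\}]\le\nu\Pr[Z_j>H]$. Also,

$$
\sum_j\Pr[Z_j>H]\le\sum_j\frac{\mathbb EY_j^2}{H^2}\le\frac{2\nu^2}{H^2}=\frac1{5000}.
$$

Hence $\mathbb E|Z-\rho|\ge\nu/122-\nu/5000\ge\sqrt q/400$. Since $Z-\rho$ is centered, its positive part has half this expectation. ∎

### 6.2 Proof of Theorem 8

**The instance.** Let $q$ be the largest integer such that the $q$-th odd prime $m$ satisfies $qm^4\le k$. The $q$-th odd prime is $O(q\log q)$, so

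$$
q=\Omega\big((k/\log^4k)^{1/5}\big). \tag{5}
$$

Take $k$ large enough that $\sqrt q\ge1600$.

For each odd prime $p\le m$, create $(p-1)/2$ *slow* arms with $\mu_i(\tau)=\mathbf 1\{\tau\ge p\}$. Put $\rho=\sum_p(p-1)/(2p)\le q/2$ and $r=\lceil\rho\rceil$. Add $k-r$ *stationary* arms, each with constant reward $\alpha=q/k\le m^{-4}$.

The LP can run every arm at its best rate, because $\rho+k-r\le k$. Hence

$$
V=\rho+\alpha(k-r)\le3q/2.
$$

**The loss of a schedule.** Fix any deterministic schedule for $T$ rounds. This suffices, since a randomized policy is a mixture of such schedules. Call a pull of a slow arm *paying* if its reward is $1$. Let $F(t)$ count the paying pulls in round $t$. At most $k-r-(F(t)-r)_+$ stationary arms are pulled in that round.

Let $t_0$ be uniform on $\{1,\dots,T\}$, and put $\Delta=\rho-\mathbb EF(t_0)$. The reward $REW$ of the schedule satisfies

$$
V-\frac{REW}T\ge\Delta+\alpha\,\mathbb E(F(t_0)-r)_+. \tag{6}
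$$

Extend the paying pulls to all of $\mathbb Z$ with period $T$. For a slow arm $i$ with prime $p$, they remain at least $p$ apart, because its first paying pull in $\{1,\dots,T\}$ is in round $p$ or later.

Call round $t$ *covered* for $i$ if the arm has a paying pull in $(t-p,t]$. Let $\delta_i$ be the fraction of rounds that are not covered. The arm's rate of paying pulls is $(1-\delta_i)/p$. Writing $p_i$ for the prime of arm $i$, we get $\Delta=\sum_i\delta_i/p_i\ge0$.

If rounds $t$ and $t+1$ are both covered, the most recent paying pull either stays the same or advances by exactly $p$. Its residue modulo $p$ is therefore constant along any interval of covered rounds.

**Comparison with a periodic schedule.** Draw $X$ from Lemma 9 with $M=m^4$, independently of $t_0$, and put $t=t_0+X$. Given $X$, the round $t$ is uniform modulo $T$.

Let $\lambda_i$ be the last paying pull of arm $i$ at or before $t_0$, or $0$ if the arm has no paying pulls. Define

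$$
a_i=\mathbf 1\{i\text{ has a paying pull in round }t\},\qquad a_i^*=\mathbf 1\{t\equiv\lambda_i\pmod{p_i}\}.
$$

Condition on $t_0$. For each prime $p$, the sum $Z_p=\sum_{i:\,p_i=p}a_i^*$ is a function of $X\bmod p$, with mean $(p-1)/(2p)\in[1/3,1/2]$. A product of at most four of the primes is at most $M$. By Lemma 9 and the Chinese remainder theorem, any four or fewer of the $Z_p$ are independent. Applying Lemma 10 and averaging over $t_0$ gives

$$
\mathbb E\Big(\sum_ia_i^*-\rho\Big)_+\ge\frac{\sqrt q}{800}. \tag{7}
$$

Next we compare $a_i^*$ with $a_i$. If $a_i=1$ and $a_i^*=0$, then some round between $t_0$ and $t$, inclusive, is not covered for $i$.

Fix $X=x$. There are $\delta_iT$ uncovered rounds modulo $T$. For each of them, the rounds $t$ that it can affect in this way form an interval of $|x|+1$ integers. Such an interval contains at most $|x|/p_i+1$ paying pulls. Hence

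$$
\mathbb E(a_i-a_i^*)_+\le\delta_i\big(\mathbb E|X|/p_i+1\big).
$$

We also have $\mathbb Ea_i^*=1/p_i$ and $\mathbb Ea_i=(1-\delta_i)/p_i$. Therefore

$$
\mathbb E(a_i^*-a_i)_+=\frac{\delta_i}{p_i}+\mathbb E(a_i-a_i^*)_+\le\frac{\delta_i}{p_i}\Big(1+\frac{m^4}2+m\Big)\le m^4\,\frac{\delta_i}{p_i}. \tag{8}
$$

**Combining the bounds.** The variable $F(t)=\sum_ia_i$ has the same distribution as $F(t_0)$, and $r\le\rho+1$. By (7) and (8),

$$
\mathbb E(F(t_0)-r)_+\ge\frac{\sqrt q}{800}-1-m^4\Delta\ge\frac{\sqrt q}{1600}-m^4\Delta.
$$

Substitute this in (6), and use $\alpha m^4\le1$ and $V\le3q/2$:

$$
V-\frac{REW}T\ge\frac{\alpha\sqrt q}{1600}\ge\frac{\sqrt q}{2400\,k}\,V.
$$

The theorem now follows from (5). ∎

*Remark.* Theorem 8 separates general monotone rewards from concave ones. Bar-Noy and Ladner [3] show that if $\sum_i1/d_i\le h$, with $h\ge2$, then $h+O(\log h)$ pulls per round suffice to pull each arm $i$ at least once in every $d_i$ consecutive rounds. If $\mu_i$ is concave with $\mu_i(0)=0$, then $\mu_i(\tau)\ge\tau\mu_i(d_i)/d_i$ for $\tau\le d_i$. Such a schedule thus earns at least $\mu_i(d_i)/d_i$ per round from arm $i$ in the long run. Applying Lemma 2 with a budget of $k-O(\log k)$ shows that the gap for concave rewards is $O(\log k/k)$.

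## 7 Conclusion

We studied recharging bandits with $k$ plays per round and arbitrary monotone rewards. We showed that the $k^{-1/2}$ loss of earlier algorithms is avoidable and that a $1/k$ loss is unattainable:

$$
\Omega\big(k^{-9/10}(\log k)^{-2/5}\big)\le\Gamma(k)\le127\,k^{-4/5}.
$$

The upper bound is achieved in polynomial time, and with $\tilde O(n\sqrt T)$ regret when the rewards are unknown.

We have not determined the exact exponent. We conjecture that it is $4/5$. Our lower bound needs windows long enough for four residues to be independent, and a matching bound would seem to require anti-concentration on much shorter windows. Another direction is to extend the balancing method to last-switch-dependent rewards.
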